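\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

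\title{Floating-Point Conjugate Gradients without a Condition Number:\\
The Conservation Law View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a backward error analysis of the Hestenes--Stiefel method of conjugate gradients that applies to every positive semidefinite matrix $\mA$, singular or not. Suppose that each operation has normwise relative error at most $\eps$, and let $\Delta=\eps\|\mA\|\sum_j\|\vp_j\|^2/\ip{\mA\vp_j,\vp_j}$, summed over the search directions. While $\Delta$ is below an absolute constant, the computed step sizes and residual norms are exactly those of an exact run on a larger operator whose spectrum lies within \emph{relative} distance $O(\Delta)$ of that of $\mA$. This is tight in the error model. For a convex quadratic with a minimizer of norm at most $R$, and any $\tau\gtrsim\eps\sqrt{\log(1/\eps)}$, we show that the method started at the origin reaches optimality gap $O(\tau\|\mA\|R^2)$ while $\Delta=O(\eps/\tau)$, regardless of the condition number and the number of iterations. In particular, the best of its first $k$ iterates has gap $O\big(\|\mA\|R^2(k^{-2}+\eps\sqrt{\log(1/\eps)})\big)$.
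\end{abstract}

\section{Introduction}

The method of conjugate gradients (CG)~\cite{HS} is the oldest accelerated method, and it owes much of its use to the way it adapts to the entire spectrum of the Hessian $\mA$. Its guarantees are derived from the mutual orthogonality of its gradients, a property that rounding errors quickly destroy. Diakonikolas and Orecchia~\cite{DO} obtained the accelerated rates of exact CG from an approximate duality gap, including the $1/k^2$ rate that holds when $\mA$ is singular. They asked whether an argument of this kind can also address numerical stability.

The accepted explanation of why CG works in floating point is due to Greenbaum~\cite{Gre}: a perturbed run behaves like an exact run on a larger matrix whose eigenvalues cluster around those of $\mA$. However, the known bounds on the cluster widths are proportional to $\|\mA\|$ and grow with the iteration count $k$. The resulting bounds on the optimality gap require all clusters to lie to the right of the origin. This fails for singular and numerically singular matrices, which are the very matrices that the $1/k^2$ rate is meant for.

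In this note, we prove a form of Greenbaum's theorem that needs no assumption on conditioning. Let $L=\|\mA\|$, let $\eps$ be the error level of a single operation, and let $\vp_j$ be the computed search directions. Define
\begin{equation}\label{eq:Delta}
\chi_j=\frac{L\|\vp_j\|^2}{\ip{\mA\vp_j,\vp_j}}\ \ge 1,\qquad\quad \Delta_k=\eps\sum_{j<k}\chi_j,
\end{equation}
with $\chi_j=\infty$ if the denominator vanishes. Theorem~\ref{thm:backward} shows that, while $\Delta_k$ is below an absolute constant, the cluster around each eigenvalue $\lambda$ has width $O(\Delta_k\lambda)$. Small eigenvalues thus have proportionally small clusters, and no cluster crosses the origin. The bound is attained, up to a constant, in our error model.

We then bound $\Delta_k$ in terms of the accuracy reached. Suppose that the quadratic has a minimizer of norm at most $R$, and that $\tau\gtrsim\eps\sqrt{\log(1/\eps)}$. Theorem~\ref{thm:rate} shows that CG reaches gap $O(\tau LR^2)$ while $\Delta_k=O(\eps/\tau)$, and does so within the number of iterations given by polynomial approximation on clusters of that relative width. In other words, the backward error is at most of the order of the rounding level $\eps LR^2$ divided by the target gap. As a special case, both rates of~\cite{DO} hold up to constants for the best iterate of unmodified floating-point CG, with an additive term $O(\eps\sqrt{\log(1/\eps)}\,LR^2)$ that does not grow with $k$.

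Orthogonality is replaced in our proofs by a one-parameter family of quantities that depend only on the current residual and direction. An exact step conserves them from any state, and rounding errors make them drift by only $O(\Delta_k)$.

\subsection{Related Work}

The finite-precision theory of the Lanczos process begins with Paige~\cite{Pai80}. Greenbaum's theorem~\cite{Gre} builds on it, and was examined experimentally in~\cite{GS} and quantitatively in~\cite{MMS}. Paige~\cite{Pai10} later restored orthogonality by a unitary augmentation of the computed vectors. The closest work to ours is that of Chen~\cite{Chen}, who dilates the Lanczos vectors into $k+1$ copies of $\rr^n$ and shows that the computed tridiagonal matrix is exact for a matrix near $\mathbf I_{k+1}\otimes\mA$; see also~\cite{Kny}. The idea of comparing with copies of $\mA$ belongs to this line of work. Its bounds are normwise and are obtained through the three-term Lanczos recurrence. Ours are relative and use the coupled two-term recurrences of CG, whose finite-precision relation to Lanczos is itself delicate~\cite{Simons,Sinha}.

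Direct analyses of the two-term recurrences include that of Strako\v{s} and Tich\'y~\cite{ST} on the Hestenes--Stiefel error identities, and that of Bake, Carson and Ma~\cite{BCM} on attainable accuracy when the unit roundoff times the condition number is small. In exact arithmetic, potential functions for CG were given in~\cite{KV,DO}, and the theory for ill-posed problems goes back to Nemirovski~\cite{Nem}. For general smooth convex functions and a different model of inexactness, accelerated methods must accumulate errors~\cite{DGN}.

Several classical ideas enter the proofs. Our conserved quantities have the form of the integrals of the billiard in an ellipsoid~\cite{MV}. The larger problem is built from a string of masses and springs, as in the mechanical reading of Stieltjes continued fractions~\cite{GK}, and we compare operators by the gap between their graphs~\cite{Kato}. Lemma~\ref{lem:apriori} is a perturbed and regularized version of the identity of~\cite{HS} for the decrease of the Euclidean error.

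\subsection{Preliminaries}

Let $f(\vx)=\frac12\ip{\mA\vx,\vx}-\ip{\vb,\vx}$, where $\vb\neq\mathbf0$ and $\mA\in\rr^{n\times n}$ is symmetric positive semidefinite with largest eigenvalue $L>0$. Norms are Euclidean (or $\ell^2$) norms and the induced operator norms. We write $X\lesssim Y$, or $X=O(Y)$, if $|X|$ is at most an absolute constant times $Y$. The relative $\delta$-neighborhood of the spectrum is
$$\Lambda(\delta)=\bigcup_{\lambda\in\mathrm{spec}(\mA)}[(1-\delta)\lambda,\,(1+\delta)\lambda].$$

\begin{definition}\label{def:run}
Given $\eps\in(0,1]$, an \emph{$\eps$-run} of CG starts from $\vx_0=\mathbf0$ and $\vr_0=\vp_0=\vb$. Write $\rho_j=\|\vr_j\|^2$. Iteration $j$ forms a number $\pi_j$ with $|\pi_j-\ip{\mA\vp_j,\vp_j}|\le\eps L\|\vp_j\|^2$. If $\rho_j=0$ or $\pi_j=0$, the run stops. Otherwise the iteration is \emph{executed}: it sets $\alpha_j=\rho_j/\pi_j$ and produces vectors such that
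\begin{align*}
\|\vx_{j+1}-\vx_j-\alpha_j\vp_j\|&\le\eps\big(\|\vx_j\|+|\alpha_j|\|\vp_j\|\big),\\
\|\vr_{j+1}-\vr_j+\alpha_j\mA\vp_j\|&\le\eps\big(\|\vr_j\|+L|\alpha_j|\|\vp_j\|\big),\\
\big\|\vp_{j+1}-\vr_{j+1}-\tfrac{\rho_{j+1}}{\rho_j}\vp_j\big\|&\le\eps\big(\|\vr_{j+1}\|+\tfrac{\rho_{j+1}}{\rho_j}\|\vp_j\|\big).
\end{align*}
\end{definition}

The errors may be adversarial. Barring underflow and overflow, the textbook implementation with unit roundoff $\mathsf u$ is an $\eps$-run with $\eps=O(n^{3/2}\mathsf u)$, provided this quantity is small; see~\cite[Chapter 3]{Hig} and~\cite[Section 4.1]{BCM}.

\paragraph{Rescaled Variables} Put $\vs_j=\vp_j/\rho_j$, $h_j=\ip{\mA\vs_j,\vs_j}$, $a_j=\alpha_j\rho_j$, and $N_j=\sum_{i\le j}1/\rho_i$. Then $\chi_j=L\|\vs_j\|^2/h_j$ and $\alpha_j\vp_j=a_j\vs_j$. When $h_j>0$, Definition~\ref{def:run} gives
\begin{equation}\label{eq:rescaled}
\begin{aligned}
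1/a_j&=(1+\eta_j)h_j, & |\eta_j|&\le\eps\chi_j,\\
\vr_{j+1}&=\vr_j-a_j\mA\vs_j+\vzeta_j, & \|\vzeta_j\|&\le\eps(\|\vr_j\|+L|a_j|\|\vs_j\|),\\
\vs_{j+1}&=\vs_j+\vxi_j+\vr_{j+1}/\rho_{j+1},\qquad & \|\vxi_j\|&\le\eps(1/\|\vr_{j+1}\|+\|\vs_j\|).
\end{aligned}
\end{equation}
The last line, and every later statement about $\vs_{j+1}$ or $\vxi_j$, is omitted if $\vr_{j+1}=\mathbf0$. Note that $k\eps\le\Delta_k$.

\section{Backward Stability: a Conservation Law and a Lifted Problem}

We first break a run into elementary moves. A \emph{state} is a triple $(\vr,\vs,\phi)$ with $\vr,\vs\in\rr^n$ and a phase $\phi\in\{0,1\}$.

\paragraph{Exact Moves} The \emph{direction move} takes $(\vr,\vs,0)$ to $(\vr,\vs+\vr/\rho,1)$, where $\rho=\|\vr\|^2>0$. The \emph{residual move} takes $(\vr,\vs,1)$ to $(\vr-\mA\vs/h,\vs,0)$, where $h=\ip{\mA\vs,\vs}>0$.

\paragraph{Error Moves} A \emph{scaling} multiplies $\vs$ by a number close to one. A \emph{shift}, used only in phase $0$, adds a vector to $\vr$ or to $\vs$. Neither changes the phase.

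\medskip
A run begins with the direction move from $(\vb,\mathbf0,0)$ to $(\vr_0,\vs_0,1)$. By~\eqref{eq:rescaled}, iteration $j$ leads from $(\vr_j,\vs_j,1)$ to $(\vr_{j+1},\vs_{j+1},1)$ in six moves:
\begin{center}
(1) scale by $1+\eta_j$;\quad (2) residual move;\quad (3) scale by $1/(1+\eta_j)$;\\
(4) shift $\vr$ by $\vzeta_j$;\quad (5) shift $\vs$ by $\vxi_j$;\quad (6) direction move.
\end{center}

\subsection{The Conserved Quantities and Their Drift}

For $t>0$, let $\mG=(\mA+t)^{-1}$. We attach to a state the numbers $\gamma=\ip{\vr,\vs}-\phi$ and
\begin{equation}\label{eq:Phi}
F=\ip{\mG\vr,\vr},\quad H=t\ip{\mA\mG\vs,\vs},\quad \beta=\ip{\mA\mG\vr,\vs}+1-\phi,\quad \Phi_t=\big(\beta-\tfrac12\big)^2+FH.
\end{equation}
In exact arithmetic, $-\vs_j$ is a weighted sum of gradients with total weight $N_j=\|\vs_j\|^2$. If the smallest eigenvalue $\mu$ of $\mA$ is positive, then $\Phi_\mu=\frac14$ implies $N_j(f(\vx_j)-\min f)\le1/(2\mu)$. This is a bound on cumulative weight times gap, of the kind used in~\cite{DO}. The advantage of $\Phi_t$ is that its conservation requires no orthogonality.

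\begin{proposition}\label{prop:conserve}
The state $(\vb,\mathbf0,0)$ has $\gamma=0$ and $\Phi_t=\frac14$. An exact move from any state preserves $\gamma$ and every $\Phi_t$.
\end{proposition}
\begin{proof}
The initial values and the claim about $\gamma$ are immediate. Observe that $\Phi_t=\frac14+FH-\beta(1-\beta)$ and $\mA\mG=\mathbf I-t\mG$. In a direction move, put $\nu=tF/\rho$. Then $F$ is unchanged, $\beta$ becomes $\beta-\nu$, and $H$ increases by $t(2\beta-1-\nu)/\rho$. Both $FH$ and $\beta(1-\beta)$ therefore increase by $\nu(2\beta-1-\nu)$. In a residual move, put $\nu=H/h$. Then $H$ is unchanged, $\beta$ becomes $\beta+\nu$, and $F$ increases by $(1-2\beta-\nu)/h$. Both products increase by $\nu(1-2\beta-\nu)$.
\end{proof}

\begin{lemma}\label{lem:drift}
Suppose that $k$ iterations are executed and $\Delta_k$ is at most a sufficiently small absolute constant. Then every state visited has $|\gamma|\lesssim\Delta_k$ and $|\Phi_t-\frac14|\lesssim\Delta_k$ for all $t>0$. Moreover, $\|\vs_j\|^2=(1+O(\Delta_k))N_j$ for $j\le k$, and for $j<k$:
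\begin{equation}\label{eq:sizes}
\|\vzeta_j\|\|\vs_j\|\lesssim\eps\chi_j,\qquad \|\vr_{j+1}\|\|\vs_j\|\lesssim\sqrt{\chi_j},\qquad \|\vr_{j+1}\|\|\vxi_j\|\lesssim\eps\sqrt{\chi_j}.
\end{equation}
\end{lemma}
\begin{proof}
We argue by induction on the moves, assuming that all states so far have $|\gamma|\le\frac14$ and $\Phi_t\le\frac12$ for all $t$. At the state $(\vr_j,\vs_j,1)$ with $t=L$, we have $F\ge\rho_j/(2L)$ and $H\ge h_j/2$. Hence $\rho_jh_j\le2L$, that is, $\|\vr_j\|\|\vs_j\|\le\sqrt{2\chi_j}$. Since $0<a_j\le2/h_j$ and $\|\mA\vs_j\|^2\le Lh_j$, the three bounds in~\eqref{eq:sizes} follow in turn from~\eqref{eq:rescaled}.

The number $\sqrt{\Phi_t}$ is the length of the vector $(\beta-\frac12,\sqrt F\sqrt H)$. Here $\sqrt F$ is a norm of $\vr$ bounded by $\|\vr\|/\sqrt t$, and $\sqrt H$ is a seminorm of $\vs$ bounded by $\sqrt t\|\vs\|$. Also, $\|\mA\mG\|\le1$. Thus a shift changes $\gamma$ and $\sqrt{\Phi_t}$ by $O(\|\vzeta_j\|\|\vs_j\|)$ or $O(\|\vr_{j+1}\|\|\vxi_j\|)$. A scaling changes them by $O(|\eta_j|)$, because it multiplies the bounded quantities $\ip{\vr,\vs}$, $\ip{\mA\mG\vr,\vs}$ and $\sqrt{FH}$ by $1+O(\eta_j)$. By Proposition~\ref{prop:conserve}, the total change is $O(\Delta_k)$, which closes the induction.

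Finally, $\|\vs_j+\vr_{j+1}/\rho_{j+1}\|^2=\|\vs_j\|^2+(1+2\gamma)/\rho_{j+1}$, where $\gamma=\ip{\vr_{j+1},\vs_j}=O(\Delta_k)$. Adding $\vxi_j$ changes this squared norm by a factor $1+O(\eps)$. Unrolling the recursion and using $k\eps\le\Delta_k$ gives the estimate for $\|\vs_j\|^2$.
\end{proof}

\subsection{The Lifted Problem and Its Evolution}

We now associate a quadratic problem with each state of the run. Exact moves will only change its coordinates, while error moves will perturb it slightly.

Consider a state $(\vr,\vs,\phi)$ reached after $j$ residual moves, and hence after $j+\phi$ direction moves. The direction moves used the numbers $\rho_0,\dots,\rho_{j+\phi-1}$. We also keep positive weights $g_0,\dots,g_{j-1}$. The residual move of iteration $i$ sets $g_i$ to its value of $h$, which is $(1+\eta_i)^2h_i$. Immediately afterwards we \emph{reset} $g_i$ to $(1+\eta_i)h_i=1/a_i$, and count this as one more error move.

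Let $\ell^2(\rr^n)$ be the space of square-summable sequences of vectors in $\rr^n$. The lifted variable and its norm are
$$X=(u_0,\dots,u_{j+\phi-1};\,\vy_0,\vy_1,\dots)\in\rr^{j+\phi}\oplus\ell^2(\rr^n),\qquad \|X\|^2=\sum_{i<j+\phi}\frac{u_i^2}{\rho_i}+\sum_{i\ge0}\|\vy_i\|^2.$$
For $i\ge0$, extend the sequence $u$ and define
$$u_{j+\phi+i}=\ip{\vr,\vy_i},\qquad v_i=u_{j+i},\qquad d_i=v_i-v_{i+1},\qquad \vz_i=\vy_i+d_i\vs.$$
This gives a bounded operator into $\rr^j\oplus\ell^2(\rr^n)$, taken with its standard norm:
$$\mB X=\Big(\big(\sqrt{g_i}\,(u_i-u_{i+1})\big)_{i<j};\ \big(\mA^{1/2}\vz_i\big)_{i\ge0}\Big).$$
The \emph{lifted problem} is to minimize $\hat f(X)=\frac12\|\mB X\|^2-u_0$. At the state $(\vb,\mathbf0,0)$, its Hessian is $\mA_\infty=\mA\oplus\mA\oplus\cdots$ and its right-hand side is $\hat\vb=(\vb,\mathbf0,\mathbf0,\dots)$.

\begin{proposition}\label{prop:unitary}
A direction move changes $\mB$ by a unitary change of its domain that preserves the functional $u_0$. A residual move changes $\mB$ by a unitary change of its codomain.
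\end{proposition}
\begin{proof}
Primes denote quantities after the move. For a direction move, map $X$ to $(u_0,\dots,u_j;\vy_0',\vy_1',\dots)$, where $\vy_i'=\vy_i-d_i\vr/\rho$. This map transfers the component of $\vy_0$ along $\vr$ to the new coordinate $u_j$, and that of $\vy_{i+1}$ to block $i$. It is therefore unitary. Since $\ip{\vr,\vy_i'}=u_{j+1+i}$, the extended sequence $u$ is unchanged, and $\vz_i'=\vy_i'+d_i(\vs+\vr/\rho)=\vz_i$.

A residual move leaves the domain unchanged. We have $u_i'=u_i$ for $i\le j$, and $u'_{j+1+i}=u_{j+1+i}-\ip{\mA\vs,\vy_i}/h$. Hence
$$c_i:=\ip{\mA\vs,\vz_i}/h=u_{j+i}-u'_{j+1+i}.$$
It follows that $u_j'-u_{j+1}'=c_0$ and $d_i'=d_i-c_i+c_{i+1}$, so that $\vz_i'=\vz_i-c_i\vs+c_{i+1}\vs$. The component of $\mA^{1/2}\vz_i$ along the unit vector $\mA^{1/2}\vs/\sqrt h$ is $\sqrt h\,c_i$. Thus $\mB'X$ arises from $\mB X$ by transferring this component from block $0$ to the new scalar coordinate, and from block $i+1$ to block $i$. This operation is unitary.
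\end{proof}

To measure error moves, let $\mathbf P_t(\mB)$ be the orthogonal projector onto the scaled graph $\{(\sqrt tX,\mB X)\}$, and set
$$\mathrm{dist}(\mB,\mB')=\sup_{t>0}\|\mathbf P_t(\mB)-\mathbf P_t(\mB')\|.$$
This distance obeys the triangle inequality and is invariant under common unitary changes of domain and codomain. Suppose that for every $t>0$ and every $X$ there is an $X'$ with
\begin{equation}\label{eq:criterion}
t\|X'-X\|^2+\|\mB'X'-\mB X\|^2\le\delta^2E,\qquad\text{where } E=t\|X\|^2+\|\mB X\|^2,
\end{equation}
and that the same holds with $\mB$ and $\mB'$ exchanged. Then $\mathrm{dist}(\mB,\mB')\le2\delta$, by the identity $\mathbf P-\mathbf P'=(\mathbf I-\mathbf P')\mathbf P-\mathbf P'(\mathbf I-\mathbf P)$.

\begin{lemma}\label{lem:moves}
Under the assumptions of Lemma~\ref{lem:drift}, each error move of iteration $l<k$ changes $\mB$ by $O(\eps\chi_l)$ in this distance.
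\end{lemma}
\begin{proof}
We verify~\eqref{eq:criterion}. The reverse of each error move is a move of the same kind and size, between states that satisfy Lemma~\ref{lem:drift}, so the same argument covers both directions. For the reset of $g_l$, take $X'=X$.

\smallskip\noindent\emph{Shifts.} Here $\phi=0$, $j=l+1$, $\vr'=\vr+\vzeta$ and $\vs'=\vs+\vxi$, where one of $\vzeta,\vxi$ is zero. Write $(\partial e)_i=e_i-e_{i+1}$, so that $\|\partial\|\le2$ on $\ell^2$. As $\gamma'=\ip{\vr',\vs'}$ satisfies $|\gamma'|\le\frac14$, the equations
$$e_i+\gamma'(\partial e)_i=\ip{\vzeta,\vy_i}-\ip{\vr',\vxi}d_i\qquad(i\ge0)$$
have a solution with $\|e\|\le2\|\vzeta\|\|X\|+2\|\vr'\|\|\vxi\|\|d\|$. Define $X'$ by $u_i'=u_i+e_0$ for $i<j$ and $\vy_i'=\vy_i-d_i\vxi-(\partial e)_i\vs'$. Then $v_i'=\ip{\vr',\vy_i'}=v_i+e_i$ and $\vz_i'=\vz_i$, so $\mB'X'=\mB X$. Since $\|d\|\le2\|\vr\|\|X\|$,
$$\|X'-X\|\lesssim\Big(\|\vr\|\|\vxi\|+\big(\sqrt{N_l}+\|\vs'\|\big)\big(\|\vzeta\|+\|\vr\|\|\vr'\|\|\vxi\|\big)\Big)\|X\|.$$
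By~\eqref{eq:sizes} and $N_l\lesssim\|\vs_l\|^2$, this is $O(\eps\chi_l)\|X\|$ for both shifts.

\smallskip\noindent\emph{Scalings.} Let $\vs'=(1+\eta)\vs$ with $|\eta|\lesssim\eps\chi_l$. If $\vr=\mathbf0$, then $\phi=0$ and $\mB'=\mB$, so assume that $\vr\ne\mathbf0$. Fix $t$ and let $F,H,\beta$ be as in~\eqref{eq:Phi}. Introduce $\vq_i=\vy_i+d_i\mA\mG\vs$, so that $\vz_i=\vq_i+d_it\mG\vs$. The cross terms cancel in the identity
\begin{equation}\label{eq:split}
t\|\vq-\omega\mA\mG\vs\|^2+\|\mA^{1/2}(\vq+\omega t\mG\vs)\|^2=\ip{(\mA+t)\vq,\vq}+H\omega^2\qquad(\vq\in\rr^n,\ \omega\in\rr).
\end{equation}
Hence $H\|d\|^2\le E$ and $\sum_i\ip{\vr,\vq_i}^2\le FE$. In either phase, the relation $\ip{\vr,\vy_i}=v_{i+\phi}$ is equivalent to
\begin{equation}\label{eq:constraint}
\ip{\vr,\vq_i}=v_{i+1}+\beta d_i=\beta v_i+(1-\beta)v_{i+1}.
\end{equation}
As $\beta-|1-\beta|\ge\frac12$ for $\beta\ge\frac34$, we obtain
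\begin{equation}\label{eq:observe}
\|v\|^2\le4FE\qquad\text{whenever }\beta\ge\tfrac34.
\end{equation}

By Lemma~\ref{lem:drift}, $|\beta-\frac12|\le\frac35$, and after the scaling $|\beta'-\beta|\le2|\eta|$. To specify $X'$, we keep $u_0,\dots,u_j$ and choose square-summable sequences $\vq'$ and $v'$ that have $v_0'=v_0$ and satisfy~\eqref{eq:constraint} with $\beta'$. By~\eqref{eq:split}, the left-hand side of~\eqref{eq:criterion} is then
\begin{equation}\label{eq:cost}
\sum_i\ip{(\mA+t)(\vq_i'-\vq_i),\vq_i'-\vq_i}+H\|(1+\eta)d'-d\|^2.
\end{equation}

If $\beta\ge\frac14$, take $v'=v$ and $\vq_i'=\vq_i+(\beta'-\beta)d_i\mG\vr/F$. Then~\eqref{eq:cost} is at most $\eta^2(4/F+H)\|d\|^2$, and it suffices to show that $\|d\|^2/F\lesssim E$. For $\beta\ge\frac34$, this follows from~\eqref{eq:observe}. For $\frac14\le\beta<\frac34$, it follows from $FH\ge\Phi_t-\frac1{16}\ge\frac18$.

If $\beta<\frac14$, then $|\beta'|\le\frac13$. Take $\vq'=\vq$ and $v'=v+e$, where $e_0=0$ and $(1-\beta')e_{i+1}+\beta'e_i=(\beta-\beta')d_i$. Since $|\beta'/(1-\beta')|\le\frac12$, we have $\|e\|\lesssim|\eta|\|d\|$. Thus~\eqref{eq:cost} is $O(\eta^2H\|d\|^2)=O(\eta^2E)$.
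\end{proof}

Adding up the moves yields the backward error bound.

\begin{theorem}\label{thm:backward}
There are absolute constants $c,C>0$ with the following property. Suppose that an $\eps$-run executes $k\ge1$ iterations and that $\Delta_k\le c$. Then there is a bounded, self-adjoint, positive semidefinite operator $\hA$ on $\ell^2(\rr^n)$ such that:
\begin{enumerate}
\item[(i)] exact CG for $\hA$ and $\hat\vb=(\vb,\mathbf0,\dots)$, started at zero, has the step sizes $\alpha_0,\dots,\alpha_{k-1}$ and the residual norms $\|\vr_0\|,\dots,\|\vr_k\|$;
\item[(ii)] $\|t(\hA+t)^{-1}-t(\mA_\infty+t)^{-1}\|\le C\Delta_k$ for every $t>0$;
\item[(iii)] the spectrum of $\hA$ is contained in $\Lambda(C\Delta_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mB$ be the operator of the state $(\vr_k,\vs_{k-1},0)$, and let $\hA=\mB^*\mB$. Identify the domain of $\mB$ with $\ell^2(\rr^n)$ through the unitaries of Proposition~\ref{prop:unitary}. Error moves change neither the domain nor the functional $u_0$, which is a coordinate from the first move on. So $u_0$ is represented by $\hat\vb$.

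For $i\le k$, let $\hat\vr_i$ represent the functional $u_i$. These vectors are orthogonal, $\|\hat\vr_i\|^2=\rho_i$, and $\hat\vr_0=\hat\vb$. For $i<k$, the vector $\hat\vs_i=\sum_{l\le i}\hat\vr_l/\rho_l$ has $u_0=\dots=u_i=1$ and all other coordinates zero. Therefore $\ip{\mB\hat\vs_i,\mB X}=(u_i-u_{i+1})/a_i$ for every $X$, which gives
$$\hat\vr_{i+1}=\hat\vr_i-a_i\hA\hat\vs_i,\qquad \langle\hA\hat\vs_i,\hat\vs_i\rangle=1/a_i.$$
These are the recurrences~\eqref{eq:rescaled} without errors, which proves (i).

By Proposition~\ref{prop:unitary} and Lemma~\ref{lem:moves}, $\mathrm{dist}(\mB,\mA_\infty^{1/2})\le\delta$ for some $\delta\lesssim\Delta_k$, after a unitary change of codomain. The upper left block of $\mathbf P_t(\mB)$ is $t(\hA+t)^{-1}$, so (ii) follows.

For (iii), we may assume that $\delta\le\frac14$. If $\hat\lambda$ is in the spectrum of $\hA$, then for every $t>0$ there is an eigenvalue $\lambda$ of $\mA$ with $|t/(\hat\lambda+t)-t/(\lambda+t)|\le\delta$. If $\hat\lambda=0$, letting $t\to0$ shows that $\mA$ is singular. Otherwise, $t=\hat\lambda$ gives $|\hat\lambda-\lambda|\le2\delta(\hat\lambda+\lambda)$, and so $|\hat\lambda-\lambda|\le8\delta\lambda$.
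\end{proof}

Part (ii) says that the two quadratic forms have nearly the same proximal map for every step size. Under the hypothesis of the theorem, Lemma~\ref{lem:drift} also gives $\Delta_k=(1+O(\Delta_k))\,\eps L\sum_{j<k}a_jN_j$, so the bound can be estimated from $L$ and the scalars that CG already computes.

\subsection{Tightness of the Bound}

Any self-adjoint operator that reproduces a run in the sense of (i) has a known compression $\mathbf T$ to the span of its first $k$ residuals. In the basis of normalized residuals, $\mathbf T$ is tridiagonal, with diagonal entries $\rho_j(1/a_j+1/a_{j-1})$, where $1/a_{-1}=0$, and off-diagonal entries $-\sqrt{\rho_j\rho_{j+1}}/a_j$. In both examples below, $0<\mu<L=1$.

\paragraph{The Errors Can Add Up} Let $\mA=\mathrm{diag}(\mu,\mu,1)$, and keep all vectors in the first two coordinates, so that $\Delta_k=k\eps/\mu$. Take $\eta_j=0$ and $\vxi_j=\mathbf0$. Inductively, $\ip{\vr_j,\vs_j}=1$, and $\vr_j-a_j\mA\vs_j$ is the component of $\vr_j$ orthogonal to $\vs_j$. Choose $\vzeta_j\perp\vs_j$ to lengthen this component by $\eps a_j\|\vs_j\|=\eps/(\mu\|\vs_j\|)$. Then $\rho_j\|\vs_j\|^2=1+\Delta_j^2$ and $\|\vr_{j+1}\|\|\vs_j\|=\Delta_{j+1}$. The diagonal entries of $\mathbf T$ are $\mu(1+2\Delta_j^2)$, and its last off-diagonal entry has magnitude at least $\mu\Delta_{k-1}$. If $k\ge2$ and $\Delta_k\le\frac14$, the last $2\times2$ block forces a point of the spectrum at or below $\mu(1-\Delta_k/4)$.

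\paragraph{Large Eigenvalues Can Move in Proportion} Let $\mA=\mathrm{diag}(\mu,1)$, $\vb=(1,\sqrt\mu)$ and $k=2$. Let the only error be $\pi_1=\ip{\mA\vp_1,\vp_1}+\eps\|\vp_1\|^2$. Then $\mathbf T$ represents $\mA+\eps\|\vp_1\|^2\vr_1\vr_1^T/\rho_1^2$. From $\vr_1\perp\vb$, $\vp_1\perp\mA\vb$ and $\ip{\vp_1,\vr_1}=\rho_1$, we get $\|\vp_1\|^2/\rho_1=(1+\mu)^2/(4\mu)$. Testing with the vector $(0,1)$ gives $\|\mathbf T\|\ge1+\eps/(4\mu)\ge1+\Delta_2/8$. In particular, no bound of the form $\mathrm{poly}(k,n)\,\eps L$ on the cluster widths holds for all $\eps$-runs.

\section{Convergence down to the Rounding Level}

From now on, $\vb=\mA\vx^*$ with $\|\vx^*\|\le R$. Fix a target $\tau\in(0,1]$, and put
$$t=\tau L,\qquad \ell_\tau=\sqrt{\ln(e/\tau)},\qquad \vw_j=\mG\vr_j,\qquad F_j=\ip{\mG\vr_j,\vr_j},\qquad Z_j=\sum_{i<j}a_i\|\vs_i\|^2F_i.$$
The vector $\vw_j$ stands in for $\vx^*-\vx_j$, and $F_j/2$ for the optimality gap. The regularization is needed because $\vr_j$ may leave the range of $\mA$. Let $\bar\vx_j=\sum_{i<j}a_i\vs_i$.

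\begin{lemma}\label{lem:apriori}
Let $K$ be a sufficiently large absolute constant, and let $\eps\ell_\tau/\tau$ be at most a sufficiently small absolute constant. Then every $\eps$-run reaches a first index $k$ with $F_k\le KtR^2$. Moreover,
\begin{align}
&tF_j\|\vs_j\|^2\le1,\qquad \tfrac12\le a_jh_j\le2,\qquad \tfrac12a_j\le F_j-F_{j+1}\le3a_j &&(j<k),\label{eq:A}\\
&\|\vw_j\|^2+Z_j\le2R^2 &&(j\le k),\label{eq:B}\\
&\sum_{i<j}a_i\|\vs_i\|^2\lesssim\frac1{Kt},\qquad \Delta_j\lesssim\frac\eps\tau,\qquad \sum_{i<j}a_i\|\vs_i\|\lesssim\ell_\tau R &&(j\le k),\label{eq:C}
\end{align}
and $\|\bar\vx_j\|\lesssim R$ for $j\le k$.
\end{lemma}
\begin{proof}
In this proof, implied constants do not depend on $K$, and $o(1)$ denotes a quantity that is $O(K^{-1/2}+\eps\ell_\tau/\tau)$.

We first note that~\eqref{eq:C} holds at any index $j$ such that $Z_j\lesssim R^2$ and all $i<j$ satisfy both~\eqref{eq:A} and $F_i>KtR^2$. The first bound is immediate. The second follows from $\Delta_j\le2\eps L\sum_{i<j}a_i\|\vs_i\|^2$. For the third, $F_0\le LR^2$ gives $\sum_{i<j}a_i/F_i\le2+2\ln(F_0/F_{j-1})\le2\ell_\tau^2$, and we apply the Cauchy--Schwarz inequality.

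We now use induction on $j$, starting from $\|\vw_0\|=\|\mG\mA\vx^*\|\le R$. Assume~\eqref{eq:A} at all indices below $j$, assume~\eqref{eq:B} at all indices up to $j$, and suppose that $F_j>KtR^2$. Then $\vr_j\neq\mathbf0$ and $\Delta_j=o(1)$, so Lemma~\ref{lem:drift} applies. Let $\gamma,H,\beta,\Phi_t$ refer to the state $(\vr_j,\vs_j,1)$.

\smallskip\noindent\emph{The direction avoids the small eigenvalues.} We have $1/\rho_j\le1/(tF_j)$ and, if $j\ge1$, $N_{j-1}\lesssim1/(tF_{j-1})$. Hence $tR\|\vs_j\|\lesssim K^{-1/2}$. From $\vs_j=\sum_{i\le j}\vr_i/\rho_i+\sum_{i<j}\vxi_i$ and $\|\vxi_i\|\lesssim\eps\sqrt{N_j}$, we get
\begin{equation}\label{eq:low}
\|t\mG\vs_j\|\lesssim tR\|\vs_j\|^2+\Delta_j\|\vs_j\|=o(1)\|\vs_j\|.
\end{equation}
Thus $H=t\ip{\vs_j-t\mG\vs_j,\vs_j}=(1+o(1))\,t\|\vs_j\|^2$. As $F_jH\le\frac14+o(1)$, we conclude that $tF_j\|\vs_j\|^2\le1$.

\smallskip\noindent\emph{The iteration is executed.} We have $\beta=1+\gamma-t\ip{\vw_j,\vs_j}=1+o(1)$, and also $\beta^2=\ip{\mA\vw_j,\vs_j}^2\le F_jh_j$. So $h_j>0$ and $\chi_j\lesssim LF_j\|\vs_j\|^2\le1/\tau$. It follows that $\eps\chi_j=o(1)$ and $\pi_j>0$, and that
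$$a_jh_j=1+o(1),\qquad a_j\le(1+o(1))F_j.$$
Lemma~\ref{lem:drift} now covers iteration $j$ and gives $\|\vzeta_j\|\lesssim\eps La_j\|\vs_j\|$.

\smallskip\noindent\emph{The gap decreases.} Expanding $F_{j+1}$ yields
$$F_{j+1}=F_j-2a_j\beta+a_j^2(h_j-H)+2\ip{\vzeta_j,\vw_j-a_j\mA\mG\vs_j}+\ip{\mG\vzeta_j,\vzeta_j}.$$
Both $R\|\vs_j\|$ and $a_j\|\vs_j\|^2$ are $O(1/t)$, so the last two terms are $O(a_j\eps/\tau)$. Since $0\le H\le h_j$, this completes~\eqref{eq:A} at index $j$.

\smallskip\noindent\emph{The distance stays bounded.} Using $1-\beta\ge\beta(1-\beta)$ and then Lemma~\ref{lem:drift},
$$t\ip{\vw_j,\vs_j}=1-\beta+\gamma\ \ge\ F_jH-\big(\Phi_t-\tfrac14\big)+\gamma=F_jH+O(\Delta_j).$$
Together with $a_j\le(1+o(1))F_j$, this gives the following inequality for $i=j$. The earlier induction steps gave it for $i<j$:
\begin{equation}\label{eq:distance}
\|\vw_i-a_i\vs_i\|^2\le\|\vw_i\|^2-(1+o(1))\,a_i\|\vs_i\|^2F_i+O(a_i\Delta_i/t).
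\end{equation}
The error terms are small in total, because~\eqref{eq:A} implies
$$\sum_{i\le j}\frac{a_i\Delta_i}{t}\le\frac{2\eps}{\tau}\sum_{l<j}a_l\|\vs_l\|^2\sum_{l<i\le j}a_i\le\frac{4\eps}{\tau}Z_j=o(1)R^2.$$
So~\eqref{eq:distance} shows that $\|\vw_i-a_i\vs_i\|\lesssim R$ for $i\le j$, and that $Z_{j+1}\lesssim R^2$. Therefore~\eqref{eq:C} holds at index $j+1$. Now $\vw_{i+1}=\vw_i-a_i\vs_i+\bm\sigma_i$, where $\bm\sigma_i=a_it\mG\vs_i+\mG\vzeta_i$. By~\eqref{eq:low} and~\eqref{eq:C},
$$\sum_{i\le j}\|\bm\sigma_i\|\lesssim tR\sum_{i\le j}a_i\|\vs_i\|^2+\frac\eps\tau\sum_{i\le j}a_i\|\vs_i\|=o(1)R.$$
Summing~\eqref{eq:distance} over $i\le j$, we obtain $\|\vw_{j+1}\|^2+(1+o(1))Z_{j+1}\le(1+o(1))R^2$. This proves~\eqref{eq:B} at index $j+1$.

\smallskip
The induction ends after finitely many steps, since $j\eps\le\Delta_j\lesssim\eps/\tau$. Finally, $\bar\vx_j=\vw_0-\vw_j+\sum_{i<j}\bm\sigma_i$ has norm $O(R)$.
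\end{proof}

Lemma~\ref{lem:apriori} keeps Theorem~\ref{thm:backward} in force until the target is reached. We can therefore use the optimality of exact CG on the lifted problem.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ with the following property. Let $\mA$ be positive semidefinite, let $\vb=\mA\vx^*$ with $\|\vx^*\|\le R$, and let $\tau\in(0,1]$ satisfy $\eps\sqrt{\ln(e/\tau)}\le c\tau$. Suppose that a real polynomial $P$ of degree at most $m$ has $P(0)=1$ and
\begin{equation}\label{eq:poly}
\max\{\lambda,\tau L\}\,P(\lambda)^2\le\tau L\qquad\text{for all }\lambda\in[0,\tau L]\cup\Lambda(C\eps/\tau).
\end{equation}
Then every $\eps$-run produces an iterate $\vx_j$ with $j\le m$, $\Delta_j\le C\eps/\tau$, and
$$f(\vx_j)-f(\vx^*)\le C\tau LR^2.$$
\end{theorem}
\begin{proof}
We take $c$ small enough that $C\eps/\tau\le\frac12$. The polynomial of degree $m'$ defined by
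\begin{equation}\label{eq:sine}
P(2L\sin^2\vartheta)=\frac{\sin((2m'+1)\vartheta)}{(2m'+1)\sin\vartheta}
\end{equation}
has $P(0)=1$, $|P|\le1$ and $\lambda P(\lambda)^2\le2L/(2m'+1)^2$ on $[0,2L]$. It satisfies~\eqref{eq:poly} for $m'=\lfloor\tau^{-1/2}\rfloor$, so we may assume that $m\le\tau^{-1/2}$. Fix $K$, take $k$ from Lemma~\ref{lem:apriori}, and let $j=\min\{m,k\}$. The bound on $\Delta_j$ is part of~\eqref{eq:C}.

We first show that $F_j\lesssim tR^2$. This is clear if $j=k$, so let $m<k$. Apply Theorem~\ref{thm:backward} to the first $k$ iterations. For $C$ large enough, the spectrum of $\hA$ lies in $\Lambda(C\eps/\tau)$. The exact iterates are $\hat\vx_i=\sum_{l<i}a_l\hat\vs_l$, and $\ip{\hat\vs_i,\hat\vs_l}=N_{\min\{i,l\}}$. By~\eqref{eq:A} and~\eqref{eq:B},
$$\|\hat\vx_k\|^2\le2\sum_{i<k}a_iN_i\sum_{i\le l<k}a_l\lesssim Z_k\lesssim R^2.$$
The state $(\vr_k,\vs_{k-1},0)$ has $\beta=1+\gamma-t\ip{\vw_k,\vs_{k-1}}\ge\frac34$, because $t\|\vw_k\|\|\vs_{k-1}\|\le\sqrt{2/K}$. Hence~\eqref{eq:observe}, which is trivial if $\vr_k=\mathbf0$, gives $\ip{\hat\vr_k,X}^2\le4F_k\langle(\hA+t)X,X\rangle$ for all $X$. That is, $\langle(\hA+t)^{-1}\hat\vr_k,\hat\vr_k\rangle\le4F_k$. Since $\hat\vb=\hA\hat\vx_k+\hat\vr_k$,
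$$\|(\hA+t)^{-1}\hat\vb\|\le\|\hat\vx_k\|+2\sqrt{F_k/t}\lesssim R.$$

Write $P(\lambda)=1-\lambda Q(\lambda)$, and let $\psi$ be the polynomial $(P(\lambda)^2-1)/\lambda$. The iterate $\hat\vx_m$ minimizes $\hat f$ over the $m$th Krylov subspace, so
$$2\hat f(\hat\vx_m)\le2\hat f(Q(\hA)\hat\vb)=\langle\psi(\hA)\hat\vb,\hat\vb\rangle.$$
Minimizing $2\hat f(X)+t\|X\|^2$ over all $X$ shows that $2\hat f(\hat\vx_k)\ge-\langle(\hA+t)^{-1}\hat\vb,\hat\vb\rangle-t\|\hat\vx_k\|^2$. On the set in~\eqref{eq:poly} we have $|P|\le1$, and therefore (by continuity at $\lambda=0$)
$$\psi(\lambda)+\frac1{\lambda+t}\le\frac{P(\lambda)^2}{\lambda+t}\le\frac{2t}{(\lambda+t)^2}.$$
Step $i$ of exact CG decreases $\hat f$ by $a_i/2$. Combining these facts,
$$\sum_{m\le i<k}a_i=2\hat f(\hat\vx_m)-2\hat f(\hat\vx_k)\le2t\|(\hA+t)^{-1}\hat\vb\|^2+t\|\hat\vx_k\|^2\lesssim tR^2.$$
By~\eqref{eq:A}, $F_m\le F_k+3\sum_{m\le i<k}a_i\lesssim tR^2$.

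It remains to pass from $F_j$ to the true gap. Let $\mathbf e=\vx^*-\bar\vx_j$, so that $\|\mathbf e\|\lesssim R$ and $\mA\mathbf e=\vr_j-\sum_{i<j}\vzeta_i$. By~\eqref{eq:C}, $\sum_{i<j}\|\vzeta_i\|\lesssim\eps L\ell_\tau R\lesssim tR$. Thus
$$\ip{\mA\mathbf e,\mathbf e}\le\tfrac12F_j+\tfrac12\ip{(\mA+t)\mathbf e,\mathbf e}+O(tR^2),$$
which gives $\ip{\mA\mathbf e,\mathbf e}\lesssim tR^2$. Since $j\eps\lesssim1$, Definition~\ref{def:run} and Lemma~\ref{lem:apriori} imply $\|\vx_j-\bar\vx_j\|\lesssim\eps(j+\ell_\tau)R$. This is $O(\sqrt\tau R)$, because $j\le\tau^{-1/2}$. Hence $f(\vx_j)-f(\vx^*)\le\ip{\mA\mathbf e,\mathbf e}+L\|\vx_j-\bar\vx_j\|^2\lesssim\tau LR^2$.
\end{proof}

\paragraph{The Accelerated Rates} Let $\mu$ be the smallest \emph{nonzero} eigenvalue of $\mA$. For every $\eps$-run and every $k\ge1$,
\begin{equation}\label{eq:rates}
\min_{j\le k}f(\vx_j)-f(\vx^*)\ \lesssim\ LR^2\Big(\min\Big\{\frac1{k^2},\ e^{-2k\sqrt{\mu/L}}\Big\}+\eps\sqrt{\ln(e/\eps)}\Big),
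\end{equation}
where $j$ ranges over the iterates that the run produces. To see this, let $\tau$ be the larger of $\min\{k^{-2},8e^{-2k\sqrt{\mu/L}}\}$ and $c^{-1}\eps\sqrt{\ln(e/\eps)}$. If $\tau>1$, then $\vx_0$ suffices. Otherwise apply Theorem~\ref{thm:rate}, either with~\eqref{eq:sine} or with the degree-$k$ Chebyshev polynomial of $[\mu/2,2L]$ normalized at zero. The latter is bounded by $1$ on $[0,2L]$ and by $2e^{-k\sqrt{\mu/L}}$ on $[\mu/2,2L]$. No relation between $\eps$ and $L/\mu$ is assumed.

\paragraph{The Rounding Level} The additive term in~\eqref{eq:rates} is necessary in this error model, up to the logarithmic factor. Let $\mA=\mathrm{diag}(L,\eps L)$ and $\vx^*=(0,R)$. Exact CG for the matrix $\mathrm{diag}(L,2\eps L)$ and the same $\vb$ is an $\eps$-run for $\mA$. It stops at $\vx^*/2$, where the gap is $\eps LR^2/8$.

\section{Conclusion}

A local conservation law can take the place of orthogonality in the analysis of conjugate gradients. While $\Delta_k$ is small, it yields a relative backward error $O(\Delta_k)$ for every positive semidefinite matrix. For quadratics that have a minimizer, it also keeps $\Delta_k$ small until the optimality gap is near the rounding level. We do not know whether the factor $\sqrt{\ln(e/\eps)}$ in~\eqref{eq:rates} can be removed. Our lower bounds use adversarial errors, and it remains open how much smaller the backward error is under unbiased stochastic rounding.

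\begin{thebibliography}{99}

\bibitem{Simons} N.~Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{BCM} T.~Bake, E.~Carson, and Y.~Ma. Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm. arXiv:2510.11379, 2025.

\bibitem{Chen} T.~Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.

\bibitem{DO} J.~Diakonikolas and L.~Orecchia. Conjugate gradients and accelerated methods unified: The approximate duality gap view. arXiv:1907.00289, 2019.

\bibitem{GK} F.~R. Gantmacher and M.~G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, revised edition, 2002.

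\bibitem{Gre} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113:7--63, 1989.

\bibitem{GS} A.~Greenbaum and Z.~Strako\v{s}. Predicting the behavior of finite precision Lanczos and conjugate gradient computations. \emph{SIAM J. Matrix Anal. Appl.}, 13:121--137, 1992.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Natl. Bur. Stand.}, 49:409--436, 1952.

\bibitem{Hig} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{KV} S.~Karimi and S.~Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem{Kny} A.~V. Knyazev. Repeated Lanczos eigenvectors as reflections in Plato's cave. arXiv:2612.00429, 2026.

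\bibitem{MV} J.~Moser and A.~P. Veselov. Discrete versions of some classical integrable systems and factorization of matrix polynomials. \emph{Comm. Math. Phys.}, 139:217--243, 1991.

\bibitem{MMS} C.~Musco, C.~Musco, and A.~Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{Proc. SODA'18}, 2018.

\bibitem{Nem} A.~S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.}, 26(2):7--16, 1986.

\bibitem{Pai80} C.~C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. \emph{Linear Algebra Appl.}, 34:235--258, 1980.

\bibitem{Pai10} C.~C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. \emph{SIAM J. Matrix Anal. Appl.}, 31:2347--2359, 2010.

\bibitem{Sinha} M.~Sinha. Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066, 2026.

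\bibitem{ST} Z.~Strako\v{s} and P.~Tich\'y. On error estimation in the conjugate gradient method and why it works in finite precision computations. \emph{Electron. Trans. Numer. Anal.}, 13:56--80, 2002.

\end{thebibliography}
\end{document}
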